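# A Short Proof That the Kuramoto Model Approximates Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) proved that finite autonomous Kuramoto networks approximate the flow of every $C^1$ vector field on a torus, uniformly over initial states and a bounded time interval, with no readout and no forcing. We prove the same theorem in under a page. The hidden oscillators rotate freely, the Stone–Weierstrass theorem lets their combined pull point at the target trajectory, and a scalar inequality locks the visible oscillators to that pull. The argument also shows that $O(\zeta^{-(n+1)})$ oscillators suffice for accuracy $\zeta$ in dimension $n$, and it extends to every nonconstant Lipschitz coupling function. A second short argument gives a network that approximates the vector field itself for all time.

## 1 Introduction

Networks of coupled oscillators are candidates for low-power analog computation, but their equations are rigid. In the Kuramoto model, phases interact only in pairs and only through the sine of their difference. Anonymous (2026) showed that, given hidden oscillators, this is no obstacle to approximating arbitrary dynamics.

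Their proof approximates the vector field. Fast hidden oscillators compute nonlinear features of the moving visible state. This requires a density theorem for the features, a tracking estimate, chains of further oscillators that imitate phase lags, and a Grönwall argument with three nested small parameters.

The theorem, however, concerns trajectories. A trajectory is a continuous function of the initial state $x_0$ and the time $t$, so it can be approximated by Fourier modes in $(x_0,t)$. Each such mode is produced exactly by one uncoupled oscillator. This observation leads to the following contributions.

- ▷ We prove the full theorem from the Stone–Weierstrass theorem and one elementary lemma. **Sections 4.1–4.3 contain the entire proof.**
- ▷ We bound the number of oscillators and remove the first-harmonic hypothesis from the extension to general couplings (Sections 4.4–4.5).
- ▷ The earlier construction also controls the visible velocity, although the theorem does not require this. We recover that property by a separate short argument (Section 4.6).

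## 2 Background and Related Work

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A *Kuramoto network* (Kuramoto, 1975) has phases $s\in\mathbb T^N$, frequencies $\omega\in\mathbb R^N$ and couplings $C\in\mathbb R^{N\times N}$, and obeys

$$\dot s_j=\omega_j+\sum_{k=1}^N C_{jk}\sin(s_k-s_j),\qquad j=1,\dots,N. \tag{2.1}$$

As in Anonymous (2026), $C$ need not be symmetric. Two trajectories with a common starting point are compared in the Euclidean norm, using lifts to $\mathbb R^n$ that start together. This distance dominates the distance on the torus.

The main proof uses two textbook facts. First, a Lipschitz vector field on a torus has a global flow, which is jointly continuous in time and initial state. Second, we use the following form of the Stone–Weierstrass theorem (Rudin, 1976, Theorem 7.33).

**(SW)** *Let $X$ be a compact metric space. If a family of continuous functions $X\to\mathbb C$ contains $1$, separates points, and is closed under products and conjugation, then its complex linear span is uniformly dense in $C(X,\mathbb C)$.*

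### 2.1 Related Work on Oscillator Universality

The only earlier proof of Theorem 3.1 known to us is that of Anonymous (2026). Table 1 compares it with ours.

*Table 1: Ingredients of the two proofs.*

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Object approximated | Vector field | Flow |
| Hidden dynamics | Fast nonlinear relaxation | Constant-speed rotation |
| Density | Binomial series, Fourier projection and quadrature, then (SW) | (SW) directly |
| Phase shifts | Three extra oscillators per lag | Initial phases |
| Error control | Chain and hidden-state tracking, then Grönwall | One scalar inequality |

**Oscillator banks.** Synthesizing a trajectory from a bank of oscillators is an old idea; see Baldi & Hornik (1995), the closest precedent for our approach. Shende et al. (2026) use a shared harmonic bank whose initial state selects the signal. Lanthaler et al. (2023) and Chiba et al. (2024) prove universality results for driven oscillator systems. All of these use an output map. Here the bank expands in the initial state as well as in time, and the Kuramoto coupling itself replaces the output map.

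**Hidden states and phase locking.** Funahashi & Nakamura (1993) approximate flows by recurrent networks through their vector fields, and Anonymous (2026) follow that plan. Kidger (2022, Section 2.4.2) shows that neural ODEs with extra state can be universal even when their vector fields are not. Our Lemma 4.1 is the classical locking mechanism of Adler (1946). Its invariant-interval proof also appears, as one step, in Anonymous (2026, Lemma B.2).

**Ideas used in the extensions.** Three devices come from Anonymous (2026): extracting a sine from translates of the coupling function, using an oscillator to compute $z/|z|$, and encoding a velocity as a complex tangent vector. Generating polynomials from difference quotients of one nonlinearity is standard (Leshno et al., 1993). The closure argument in Appendix A.3 is in the spirit of de Leeuw & Katznelson (1963). We prove everything we use from these sources.

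## 3 The Kuramoto Model Is Universal

Split the state as $s=(v,h)$, with *visible* part $v\in\mathbb T^n$ and *hidden* part $h\in\mathbb T^{N-n}$. For a field $F$, write $x(t;x_0)$ for the solution of $\dot x=F(x)$ that starts at $x_0$.

**Theorem 3.1** (Anonymous, 2026, Theorem 3.1)**.** *Let $F\in C^1(\mathbb T^n,\mathbb R^n)$, $t_1>0$ and $\zeta>0$. There are a network (2.1) with $N\ge n$ oscillators and a continuous map $\mathcal I:\mathbb T^n\to\mathbb T^{N-n}$ such that, for all $x_0\in\mathbb T^n$, the solution starting from $(v,h)=(x_0,\mathcal I(x_0))$ obeys*

$$\max_{0\le t\le t_1}|v(t)-x(t;x_0)|<\zeta .$$

The network and the map $\mathcal I$ are chosen once and serve every $x_0$.

## 4 Proof of Universality

Section 4.1 defines the network. Section 4.2 shows that an oscillator pulled hard enough toward a moving phase stays near it. Section 4.3 chooses weights that produce such a pull.

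### 4.1 The Free-Running Network

Take $m$ hidden oscillators with no incoming couplings, and let them drive the visible ones:

$$\dot h_a=\omega_a,\qquad \dot v_j=\sum_{a=1}^m c_{ja}\sin(h_a-v_j),\qquad c_{ja}\in\mathbb R. \tag{4.1}$$

This is an instance of (2.1) with $N=n+m$. Give each hidden oscillator a label $(k_a,\ell_a,\phi_a)\in\mathbb Z^n\times\mathbb Z\times\{0,\pi/2\}$, and set

$$\omega_a=\pi\ell_a/t_1,\qquad \mathcal I_a(x_0)=\langle k_a,x_0\rangle+\phi_a .$$

Since $k_a$ has integer entries, $\mathcal I$ is a well-defined continuous map between tori. The hidden phases are then

$$h_a(t;x_0)=\langle k_a,x_0\rangle+\pi\ell_a t/t_1+\phi_a. \tag{4.2}$$

Because the weights are real, the visible equation can be written as

$$\dot v_j=\operatorname{Im}\Big(e^{-iv_j}\sum_{a}c_{ja}e^{ih_a}\Big). \tag{4.3}$$

### 4.2 A Strongly Pulled Oscillator Follows Its Target

**Lemma 4.1** (Locking)**.** *Let $0<\varepsilon\le1$, and let $v,\theta:[0,T]\to\mathbb R$ be $C^1$ with $v(0)=\theta(0)$. Suppose that*

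$$|\dot\theta|\le B,\qquad |\dot v-\lambda\sin(\theta-v)|\le1,$$

*where $B$ is a constant and $\lambda\ge(B+2)/\sin\varepsilon$ may vary with time. Then $|v-\theta|<\varepsilon$ on $[0,T]$.*

*Proof.* The error $q=v-\theta$ starts at $0$ and satisfies $|\dot q+\lambda\sin q|\le B+1$. If $|q|$ reaches $\varepsilon$, then $q\dot q\ge0$ at the first such time. But at that time $q\dot q\le\varepsilon(B+1-\lambda\sin\varepsilon)<0$, a contradiction. ∎

### 4.3 The Free-Running Network Is Universal

*Proof of Theorem 3.1.* Put

$$B=\max|F|,\qquad \varepsilon=\min\{1,\zeta/\sqrt n\},\qquad \lambda=(B+2)/\sin\varepsilon .$$

On $X=\mathbb T^n\times[0,t_1]$, consider the functions

$$(x_0,t)\mapsto e^{i(\langle k,x_0\rangle+\pi\ell t/t_1)},\qquad (k,\ell)\in\mathbb Z^n\times\mathbb Z .$$

They include $1$ and are closed under products and conjugation. They separate points, because the exponentials of the coordinates determine $x_0$, and $e^{i\pi t/t_1}$ determines $t\in[0,t_1]$. By (SW), their complex span is dense in $C(X,\mathbb C)$. The choice $\phi_a=\pi/2$ multiplies $e^{ih_a}$ by $i$, so this complex span is the *real* span of the functions $e^{ih_a}$ given by (4.2).

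Each function $\lambda e^{ix_j(t;x_0)}$ is continuous on $X$. Hence there are finitely many labels and real weights $c_{ja}$ such that

$$\Big|\sum_a c_{ja}e^{ih_a(t;x_0)}-\lambda e^{ix_j(t;x_0)}\Big|\le1\quad\text{on }X,\qquad j=1,\dots,n. \tag{4.4}$$

Use these labels and weights in (4.1), and start the network at $(x_0,\mathcal I(x_0))$. Multiply the expression inside the modulus in (4.4) by $e^{-iv_j}$ and take its imaginary part. By (4.3),

$$|\dot v_j-\lambda\sin(x_j-v_j)|\le1\quad\text{on }[0,t_1].$$

Also $v_j(0)=x_j(0)$ and $|\dot x_j|\le B$. Lemma 4.1 gives $|v_j-x_j|<\varepsilon$ for each $j$. Therefore $|v-x|<\sqrt n\,\varepsilon\le\zeta$ on $[0,t_1]$, for every $x_0$. ∎

This completes the proof of the main theorem. The remaining results are additions to it.

### 4.4 Interpretation and Size of the Network

The initialization does not solve the target equation on the network's behalf. It is affine, and its coordinates come from a fixed list. The field $F$ determines only how much of that list is used and the values of the weights. The length of the list can be bounded.

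**Proposition 4.1** (Network size)**.** *Let $L$ be a Lipschitz constant of $F$, and let $B,\lambda$ be as in Section 4.3. For an absolute constant $c_J$, Theorem 3.1 holds with*

$$N=n+2(2D+1)^{n+1},\qquad D=\big\lceil c_J\lambda\,(ne^{Lt_1}+Bt_1/\pi)\big\rceil .$$

*In particular, $N=O(\zeta^{-(n+1)})$ as $\zeta\to0$ with $F$ and $t_1$ fixed.*

The proof, in Appendix A.1, replaces (SW) by convolution with Jackson's kernel.

### 4.5 Extension to All Nonconstant Coupling Functions

Theorem 4.1 of Anonymous (2026) allows any $C^2$ coupling function whose first Fourier coefficient is nonzero. With free-running oscillators, any nonzero harmonic will do.

**Theorem 4.1** (General couplings)**.** *Let $\Gamma:\mathbb T\to\mathbb R$ be Lipschitz and nonconstant. Then Theorem 3.1 remains true when $\sin$ is replaced by $\Gamma$ in (2.1).*

The idea is that translates of $\Gamma$ combine to approximate $\sin pz$ for some $p\ge1$, and a translate costs only a change of initial phase. Appendix A.2 gives the proof. Constant $\Gamma$ must be excluded, since every phase would then move at a speed independent of $x_0$.

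### 4.6 Extension to Approximation of the Vector Field

The network (4.1) is built for a given horizon, and its hidden oscillators do not observe $v$. With feedback from $v$, one network can match the vector field for all time.

**Theorem 4.2** (Field approximation)**.** *Let $F\in C^1(\mathbb T^n,\mathbb R^n)$ and $\delta>0$. There are a network (2.1) with $\omega=0$ and a continuous map $\mathcal I$ such that every solution starting from a point $(x_0,\mathcal I(x_0))$ obeys*

$$|\dot v_j(t)-F_j(v(t))|\le\delta\qquad\text{for all }t\ge0\text{ and }j=1,\dots,n .$$

The idea is that the functions of $v$ that hidden oscillators can track are closed under $f\mapsto f/|f|$, by Lemma 4.1. Two Taylor expansions then show that they form an algebra. Appendix A.3 gives the proof.

Grönwall's inequality turns this estimate into $|v(t)-x(t;x_0)|\le\sqrt n\,\delta te^{Lt}$. So Theorem 4.2 gives a second proof of Theorem 3.1, using identical oscillators.

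## 5 Conclusion, Limitations, and Future Work

Universality of the Kuramoto model follows from trigonometric approximation of the flow and phase locking. The same two ingredients give a size bound and cover every nonconstant Lipschitz coupling.

Our size bound is exponential in $n$ and can grow exponentially with $t_1$, and we do not claim that it is sharp. As in the earlier proof, the couplings are directed and may be large. Theorem 4.2 uses several hidden layers, so it does not reprove the density of the single-layer features on which Anonymous (2026) base their training method. We report no experiments and do not address trainability. A useful size bound for the feedback network is a natural next question.

## Appendix

## A Proofs of the Additional Results

Theorem 3.1 does not depend on this appendix. Throughout, $B=\max|F|$.

### A.1 Proof of Proposition 4.1

We use Jackson's kernel (DeVore & Lorentz, 1993, Chapter 7). There is an absolute constant $c_J$ such that, for each integer $D\ge1$, some trigonometric polynomial $J_D\ge0$ of degree at most $D$ satisfies

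$$\int_{-\pi}^{\pi}J_D(\sigma)\,d\sigma=1,\qquad\int_{-\pi}^{\pi}|\sigma|J_D(\sigma)\,d\sigma\le c_J/D .$$

For $|\tau|\le\pi$, put $g_j(x_0,\tau)=\exp\big(ix_j(t_1|\tau|/\pi;x_0)\big)$. The values at $\tau=\pm\pi$ agree, so $g_j$ is a function on $\mathbb T^{n+1}$. It is $(Bt_1/\pi)$-Lipschitz in $\tau$. By Grönwall's inequality, it is $e^{Lt_1}$-Lipschitz in each coordinate of $x_0$.

Convolve $g_j$ with $J_D$ in each of its $n+1$ variables. The result is a trigonometric polynomial of degree at most $D$ in each variable, and it differs from $g_j$ by at most

$$\frac{c_J}{D}\big(ne^{Lt_1}+Bt_1/\pi\big)\le\frac1\lambda .$$

Multiplying by $\lambda$ and setting $\tau=\pi t/t_1$ gives (4.4). There are $(2D+1)^{n+1}$ modes, shared by all $j$, and each uses two values of $\phi$. The rest of Section 4.3 is unchanged. Finally, $\lambda=O(1/\zeta)$ as $\zeta\to0$. ∎

### A.2 Proof of Theorem 4.1

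Since $\Gamma$ is real, continuous and nonconstant, some coefficient $\widehat\Gamma_p=\frac1{2\pi}\int_0^{2\pi}\Gamma(\sigma)e^{-ip\sigma}d\sigma$ with $p\ge1$ is nonzero. A change of variable gives

$$\sin pz=\frac1{2\pi}\int_0^{2\pi}\Gamma(z+\sigma)\operatorname{Im}\big(e^{-ip\sigma}/\widehat\Gamma_p\big)\,d\sigma. \tag{A.1}$$

The integrand is uniformly continuous in $(z,\sigma)$, so the Riemann sums converge uniformly in $z$.

Keep $X$ and $\varepsilon$ from Section 4.3, and put $\lambda=(pB+2)/\sin\varepsilon$. The functions $e^{ip(g(x_0)+\omega t)}$, with $g\in C(\mathbb T^n,\mathbb R)$ and $\omega\in\mathbb R$, satisfy the hypotheses of (SW) on $X$. Adding $\pi/(2p)$ to $g$ multiplies such a function by $i$, so their real span is dense. Choose finitely many $h_a=g_a(x_0)+\omega_at$ and real $c_{ja}$ with

$$\Big|\sum_a c_{ja}e^{iph_a}-\lambda e^{ipx_j}\Big|\le\tfrac12\quad\text{on }X,\qquad j=1,\dots,n .$$

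Then choose a Riemann sum $G(z)=\sum_r b_r\Gamma(z+\sigma_r)$ of (A.1) so fine that, for every $j$,

$$\sup_z|G(z)-\sin pz|\cdot\sum_a|c_{ja}|\le\tfrac12 .$$

For each pair $(a,r)$, take an uncoupled hidden oscillator $h_{ar}$ with frequency $\omega_a$ and initial phase $g_a(x_0)+\sigma_r$. Let

$$\dot v_j=\frac1p\sum_{a,r}c_{ja}b_r\,\Gamma(h_{ar}-v_j)=\frac1p\sum_a c_{ja}\,G(h_a-v_j).$$

This network has the required form, and its initialization is continuous. The two error bounds give $|p\dot v_j-\lambda\sin(px_j-pv_j)|\le1$. Apply Lemma 4.1 to the lifts $pv_j$ and $px_j$, with speed bound $pB$. It yields $|v_j-x_j|<\varepsilon/p$, and hence $|v-x|<\zeta$. ∎

### A.3 Proof of Theorem 4.2

We may assume $\delta\le1$. Call a $C^1$ path $v:[0,T]\to\mathbb T^n$ *admissible* if $|\dot v_j|\le B+2$ for all $j$. The length $T>0$ is arbitrary.

A *circuit* is a finite set of zero-frequency Kuramoto oscillators $h_a$, driven by one another and by a prescribed path $v$, with $h(0)$ a continuous function of $v(0)$. An *output* of the circuit is a fixed real linear combination $P(t)$ of the $e^{iv_j(t)}$ and the $e^{ih_a(t)}$. As in (4.3), the equation $\dot s=\operatorname{Im}(e^{-is}P)$ has Kuramoto form.

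Let $\mathcal A$ be the set of $f\in C^1(\mathbb T^n,\mathbb C)$ with this property: for every $\eta>0$, some circuit has an output with $|P(t)-f(v(t))|\le\eta$ along all admissible paths.

**Step 1: linear operations.** Placing circuits side by side shows that $\mathcal A$ is a real vector space. It contains each $e^{iv_j}$. It contains all complex constants, by using uncoupled oscillators at rest at $0$ and $\pi/2$. By its definition, it contains every $C^1$ function that is a uniform limit of its elements.

**Step 2: normalization.** Write $u(z)=z/|z|$. We claim that $u(f)\in\mathcal A$ whenever $f\in\mathcal A$ has no zero.

Along an admissible path, write $f(v(t))=|f(v(t))|e^{i\theta(t)}$ with $\theta$ of class $C^1$. Then

$$|\dot\theta|\le B_f:=(B+2)\sum_j\|\partial_jf\|_\infty\Big/\min|f| .$$

Given $0<\varepsilon\le1$, choose $\kappa>0$ with $\kappa\min|f|\ge(B_f+2)/\sin\varepsilon$, and an output $P$ within $1$ of $\kappa f$. Append one oscillator with

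$$\dot h=\operatorname{Im}(e^{-ih}P),\qquad e^{ih(0)}=u\big(f(v(0))\big).$$

It satisfies $\big|\dot h-\kappa|f(v)|\sin(\theta-h)\big|\le1$. By Lemma 4.1, the output $e^{ih}$ stays within $\varepsilon$ of $e^{i\theta}=u(f(v))$. This proves the claim.

**Step 3: $\mathcal A$ contains every $C^1$ function.** Let $f\in\mathcal A$, and let $\gamma\in\mathbb C$ have modulus one. For small real $\tau$, Step 2 gives $u(\gamma+\tau f)\in\mathcal A$. Since $|\gamma+\tau f|=1+\tau\operatorname{Re}(\bar\gamma f)+O(\tau^2)$,

$$\frac{u(\gamma+\tau f)-\gamma}{\tau}\longrightarrow\frac{f-\gamma^2\bar f}{2}\qquad\text{uniformly as }\tau\to0 .$$

By Step 1, $\gamma^2\bar f\in\mathcal A$. Taking $\gamma=1$ gives $\bar f\in\mathcal A$. Applying the same conclusion to $\bar f$, with $\gamma^2=i$, gives $if\in\mathcal A$. Thus $\mathcal A$ is a complex vector space that contains the real and imaginary parts of its elements.

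For real-valued $g\in\mathcal A$, it follows that $(1+\tau^2g^2)^{-1/2}=\operatorname{Re}u(1+i\tau g)$ lies in $\mathcal A$. Moreover,

$$\frac{2}{\tau^2}\Big(1-(1+\tau^2g^2)^{-1/2}\Big)\longrightarrow g^2\qquad\text{uniformly as }\tau\to0,$$

so $g^2\in\mathcal A$. The identity $4g_1g_2=(g_1+g_2)^2-(g_1-g_2)^2$, applied to real and imaginary parts, shows that $\mathcal A$ is closed under products. It contains the functions $e^{iv_j}$, which separate points. By (SW) and Step 1, $\mathcal A=C^1(\mathbb T^n,\mathbb C)$.

**Step 4: closing the loop.** For each $j$, choose a circuit with an output $P_j$ within $\delta$ of $ie^{iv_j}F_j(v)$. Now let the visible phases obey

$$\dot v_j=\operatorname{Im}(e^{-iv_j}P_j).$$

Together with the circuits, this is an autonomous network (2.1) with $\omega=0$ and a continuous initialization. On any interval $[0,T]$ where its visible path is admissible,

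$$|\dot v_j-F_j(v)|\le\delta,\qquad\text{and so}\qquad|\dot v_j|\le B+1. \tag{A.2}$$

The value $P_j(0)$ depends only on $v(0)$, so comparison with the constant path shows that (A.2) holds at $t=0$. Suppose some $|\dot v_j|$ reaches $B+2$, and let $T>0$ be the first time this happens. The path is then admissible on $[0,T]$, and (A.2) gives a contradiction at $T$. Hence the path is admissible on every interval $[0,T]$, and (A.2) holds for all $t\ge0$. ∎
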